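# Among Increasing Peer Pressure Schedules, Linear Growth is Asymptotically the Fairest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the schedule of peer pressure divides influence in the opinion model of Semonsen, Griffin, Squicciarini and Rajtmajer, and which schedule divides it most fairly. Influence is an agent's weight in the degree-weighted mean opinion after $N$ rounds, and a fair division is proportional to stubbornness. We assume that the graph is connected, that agents start at their innate beliefs, and that stubbornness is positive and not proportional to degree. Every schedule then favors, on average, agents with a high ratio of degree to stubbornness, but no schedule is more unequal than DeGroot averaging. Among non-decreasing schedules chosen without knowing $N$, the bias is asymptotically least, in every norm at once, exactly when the pressure in round $k$ is asymptotic to $k$ times the total stubbornness divided by twice the total degree. The least bias is given by random walk hitting times. When $N$ is known, every asymptotically optimal non-decreasing schedule still follows this line at each fixed fraction of the deadline. On non-bipartite graphs the same holds in a time-averaged sense among all schedules, monotone or not, and we also find the exact worst-case cost of anarchy.

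## I. Introduction

Repeated averaging has been a standard model of opinion formation since DeGroot [1]. Friedkin and Johnsen [2] added innate beliefs, and the resulting equilibrium has been studied through its price of anarchy [3] and through random walks [4]. Semonsen et al. [5] let the pressure to agree grow with time. They identify the stubbornness-weighted mean of the innate beliefs as the socially optimal consensus, and they fit a linearly growing pressure to survey data. Their claim that every unbounded increase leads to this consensus was corrected by Griffin [6], who gave an oscillating counterexample on a single edge and a sufficient condition for convergence.

Recent work of Ballotta et al. [7] treats a vanishing weight on innate beliefs. When that weight is the same for all agents, they show that the limit is the DeGroot consensus, and they bound the rate for doubly stochastic weights. They also show that unequal weights can move the limit. In the model of [5] the weights are unequal unless stubbornness is proportional to degree.

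The schedule therefore affects whose beliefs count. Pressure that rises quickly rewards degree, while pressure that rises slowly rewards stubbornness but takes time. In this paper we ask: *how should a moderator who controls only the pressure raise it, so that the outcome is as fair as possible?* For positive stubbornness not proportional to degree, on a connected graph, we show:

1. Under every schedule, influence is at most as unequal as under DeGroot averaging, in convex order. It is always biased toward a high ratio of degree to stubbornness.
2. Among non-decreasing schedules with no deadline, the bias is asymptotically least if and only if pressure is asymptotically linear with one particular slope. The slope depends only on the total stubbornness and the total degree.
3. A known deadline does not change this shape, in any norm, except near the two ends of the schedule. On non-bipartite graphs the time-averaged shape is forced even if pressure may fall.
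4. On non-bipartite graphs with equal stubbornness, the worst-case cost of anarchy is $\langle d^2\rangle/\langle d\rangle^2$, where $\langle\cdot\rangle$ averages over the degrees.

The dynamics resemble decentralized gradient descent, for which there are upper bounds with diminishing steps [8] and expansions of the bias with a constant step [9]. Steps of size $2/k$ are familiar from scalar recursions in stochastic approximation [10] and from anchored fixed-point iterations [11]. The idea that a protocol of fixed duration should move at constant speed in a suitable metric comes from finite-time thermodynamics [12]. Our contribution is to prove optimality and uniqueness against entire classes of schedules, without assuming that they vary slowly. To our knowledge the four results above are new.

Section II sets up the model, and Section III bounds the influence under an arbitrary schedule. We expand the bias in Section IV and optimize it in Section V. Section VI treats the cost of anarchy, Section VII gives examples, and Section VIII lists open questions.

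## II. Problem Statement and Model

Let $G$ be a connected weighted undirected graph on $\{1,\dots,n\}$ with adjacency matrix $\mathbf A$ and degrees $d_i$. Agent $i$ has stubbornness $s_i>0$ and innate belief $x_i^+\in[0,1]$. With $\mathbf D=\operatorname{diag}(d_i)$ and $\mathbf S=\operatorname{diag}(s_i)$, the model of [5] is
$$x^{(k)}=(\mathbf S+\rho^{(k)}\mathbf D)^{-1}(\mathbf Sx^++\rho^{(k)}\mathbf Ax^{(k-1)}),\qquad x^{(0)}=x^+ .$$
A *schedule* is a list $\rho^{(1)},\dots,\rho^{(N)}\in(0,\infty]$. The value $\infty$ stands for a DeGroot step. By continuity, allowing it changes none of the infima below.

Vectors are multiplied and divided entrywise, and $\|\cdot\|$ is the maximum norm. Put
$$\pi_i=\frac{d_i}{\operatorname{tr}\mathbf D},\quad \sigma_i=\frac{s_i}{\operatorname{tr}\mathbf S},\quad r=\frac\sigma\pi,\quad h=\frac\pi\sigma,\quad f=1-r,\quad \kappa=\frac{\operatorname{tr}\mathbf S}{\operatorname{tr}\mathbf D}.$$
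We write $\pi(v)=\sum_i\pi_iv_i$, and similarly $\sigma(v)$. The matrix $P=\mathbf D^{-1}\mathbf A$ is stochastic and self-adjoint with respect to $\pi$. With $\epsilon_k=\kappa/\rho^{(k)}$, the update becomes
$$(1+\epsilon_kr)\,x^{(k)}=\epsilon_k r\,x^++Px^{(k-1)}. \tag{1}$$

The *outcome* is $\bar x=\pi(x^{(N)})$. Further DeGroot steps preserve it, and on a non-bipartite graph they drive every opinion to it. We have $\bar x=\sum_ip_ix_i^+$ for a probability vector $p$, the *influence*. The socially optimal consensus is $x^*=\sigma(x^+)$, so we define the *bias*
$$b=p/\sigma-1,\qquad\text{for which}\qquad \bar x-x^*=\sigma(b\,x^+).$$
We write $b^{(k)}$ for the bias of the first $k$ rounds.

If $\pi=\sigma$, Theorem 2 below gives $b=0$ for every schedule. **Outside Lemma 1 and Theorem 2 we assume $\pi\ne\sigma$.**

Since $\pi(f)=0$, there is a unique $\psi\neq0$ with
$$\psi-P\psi=f,\qquad\sigma(\psi)=0 .$$
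Let $H_{ij}$ be the expected time for the walk $P$ to reach $j$ from $i$. The vector $H_{\cdot j}-PH_{\cdot j}$ equals $1$ off $j$ and $1-1/\pi_j$ at $j$. Hence
$$\psi_i=\sum_j\sigma_jH_{ij}-\sum_{l,j}\sigma_l\sigma_jH_{lj}. \tag{2}$$

Finally, we give a schedule new coordinates. Let $\theta_k=\epsilon_k/(1+\epsilon_k)$, and treat the initial condition as a round with $\theta_0=1$. Define
$$a_k=\prod_{j=k}^N(1-\theta_j),\qquad q_k=a_{k+1}-a_k,\qquad u_k=\sqrt{a_{k+1}}-\sqrt{a_k},\qquad J=\sum_{k=0}^Na_{k+1}\theta_k^2 .$$
Thus $a_0=0$, $a_{N+1}=1$, and $q$ and $u$ are probability vectors on $\{0,\dots,N\}$. We have $q_k=\theta_ka_{k+1}$, which equals $\epsilon_ka_k$ for $k\ge1$. Also
$$\sqrt{a_{k+1}}\,\theta_k=u_k\big(1+\sqrt{1-\theta_k}\big),\qquad\text{so}\qquad \frac1{N+1}\le\sum_ku_k^2\le J\le4\sum_ku_k^2. \tag{3}$$

## III. Distribution of Influence

We follow influence backward in time, as in the random walk description of the static model [4].

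**Lemma 1.** *Let $y_{N+1}=1$ and $(1+\epsilon_kr)y_k=Py_{k+1}$. For $1\le m\le N+1$,*
$$\bar x=\sum_{k=m}^N\epsilon_k\,\sigma(y_kx^+)+\pi(x^{(m-1)}Py_m). \tag{4}$$
*In particular $p/\sigma=\sum_{k=1}^N\epsilon_ky_k+hPy_1$.*

*Proof.* By (1) and self-adjointness,
$$\pi(x^{(k)}Py_{k+1})=\pi\big(y_k(1+\epsilon_kr)x^{(k)}\big)=\epsilon_k\sigma(y_kx^+)+\pi(x^{(k-1)}Py_k).$$
Iterate downward from $k=N$. ∎

**Theorem 2.** *For every schedule and every convex $\Phi:\mathbb R\to\mathbb R$,*
$$\sum_i\sigma_i\Phi(p_i/\sigma_i)\le\sum_i\sigma_i\Phi(\pi_i/\sigma_i).$$

*Proof.* Both $p/\sigma$ and $h$ are non-negative with $\sigma$-mean $1$. By the standard criterion for convex order [13], it suffices to take $\Phi(z)=[z-c]_+$ with $c>0$. Put $F=\sigma([h-c]_+)=\pi([1-cr]_+)$.

Let $\alpha_{N+1}=1$ and $\alpha_k=\alpha_{k+1}/(1+\epsilon_k/c)$, so that $\epsilon_k\alpha_k=c(\alpha_{k+1}-\alpha_k)$. Then $w_k=y_k-\alpha_k$ satisfies $w_{N+1}=0$ and
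$$(1+\epsilon_kr)w_k=Pw_{k+1}+(\alpha_{k+1}-\alpha_k)(1-cr).$$
Take positive parts, apply $\pi$, and sum over $k$. This gives
$$\pi([w_1]_+)+\sum_k\epsilon_k\sigma([w_k]_+)\le(1-\alpha_1)F .$$
By Lemma 1, $p/\sigma-c=\sum_k\epsilon_kw_k+hPw_1+\alpha_1(h-c)$. Therefore $\sigma([p/\sigma-c]_+)\le(1-\alpha_1)F+\alpha_1F=F$. ∎

With equal stubbornness, this says that $p$ is majorized by $\pi$. No schedule gives any $m$ agents more influence than the $m$ agents of highest degree have under DeGroot averaging.

For the opposite bound, consider the *hub advantage*
$$\pi(b)=\sum_i(p_i-\sigma_i)h_i .$$
It is the covariance under $\sigma$ between relative influence and $h$, and $h_i$ is proportional to $d_i/s_i$. Set $v_k=y_k/a_k$ for $k\ge1$, and $v_0=hPv_1$. These vectors are positive, and
$$(1-\theta_kf)v_k=Pv_{k+1}\quad(0\le k\le N),\qquad v_{N+1}=1,\qquad p/\sigma=\sum_{k=0}^Nq_kv_k. \tag{5}$$

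**Theorem 3.** *Let $c_0=\pi(f^2)/(2\|r\|^2)>0$. Every schedule satisfies*
$$\pi(b)\ge c_0J\ge \frac{c_0}{N+1}.$$

*Proof.* Let $\Lambda(\theta)=-\pi(\log(1-\theta f))$. Then $\Lambda(0)=\Lambda'(0)=0$. On $[0,1]$ we have $0<1-\theta f\le\|r\|$, so $\Lambda''\ge2c_0$ and $\Lambda(\theta)\ge c_0\theta^2$.

Jensen's inequality and (5) give $\pi(\log v_k)\ge\pi(\log v_{k+1})+\Lambda(\theta_k)$. Hence
$$\pi(b)=\sum_kq_k\,\pi(v_k-1)\ge\sum_kq_k\,\pi(\log v_k)\ge c_0\sum_kq_k\sum_{j\ge k}\theta_j^2=c_0J .$$
Now use (3). ∎

Thus no finite schedule is exactly fair, however it is tuned to the graph.

## IV. Expansion of the Bias

We work in one of two classes of *admissible* schedules:

- **(M)** non-decreasing schedules, on any connected graph;
- **(A)** all schedules, on a connected non-bipartite graph.

Let $\Pi v=v-\sigma(v)$. Constants $C$ and $\lambda\in(0,1)$ depend only on $G$ and $s$. The partial sums of $\sum_l\Pi P^l$ are bounded, because every vector is a constant plus a vector of the form $w-Pw$. In class (A), both $\|\Pi P^l\|$ and $\|P^lf\|$ are at most $C\lambda^l$.

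For $1\le k\le N$ put
$$\phi_k=\sum_{j=k}^N\theta_jP^{j-k}f,\qquad\tau_k=\sum_{j=k}^N\theta_j^2,\qquad\delta_k=\theta_k+\|\phi_k\|+\tau_k ,$$
and let $\theta_{N+1}=0$, $\phi_{N+1}=0$. Note that $\theta_k^2\le\tau_k\le J/a_{k+1}$.

**Lemma 4.** *For an admissible schedule, $\sum_{k\ge1}q_k\delta_k\le CJ$. There is $\tau^*>0$, depending only on $G$ and $s$, such that $\tau_k\le\tau^*$ implies $\|v_k-1\|\le C\delta_k$ and $\delta_k\le C\sqrt{\tau_k}$.*

*Proof.* Summation by parts gives
$$\phi_k=\theta_k\psi-\sum_{j\ge k}(\theta_j-\theta_{j+1})P^{j-k+1}\psi. \tag{6}$$
In class (M) the $\theta_j$ are non-increasing, so $\|\phi_k\|\le2\theta_k\|\psi\|$. Thus in both classes $\|\phi_k\|\le C\sum_{j\ge k}\lambda^{j-k}\theta_j$. Cauchy–Schwarz then gives
$$\|\phi_k\|\le C\sqrt{\tau_k},\qquad\sum_{j\ge k}\theta_j\|\phi_j\|\le C\tau_k .$$
For $k\le j$ we have $q_k\theta_j\le(\sqrt{a_{k+1}}\theta_k)(\sqrt{a_{j+1}}\theta_j)$, so
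$$\sum_{k\le j}\lambda^{j-k}q_k\theta_j\le CJ. \tag{7}$$
Both $\sum_k q_k\theta_k$ and $\sum_k q_k\tau_k$ are at most $J$. This proves the first claim.

For the second, observe that
$$(1-\theta_jf)(1+\phi_j)=P(1+\phi_{j+1})-\theta_jf\phi_j .$$
If $\tau_k$ is small and $j\ge k$, the right side is $P(1+\phi_{j+1})$ times an entrywise factor between $e^{-C\theta_j\|\phi_j\|}$ and $e^{C\theta_j\|\phi_j\|}$. The recursion (5) preserves order, so backward induction gives
$$\Big\|\log\frac{v_k}{1+\phi_k}\Big\|\le C\sum_{j\ge k}\theta_j\|\phi_j\|\le C\tau_k .$$
The remaining bounds follow. ∎

The early rounds need not be a small perturbation of DeGroot averaging, so we separate them from the rest. Consider a sequence of admissible schedules whose lengths $N$ tend to infinity, possibly along a subsequence, and which satisfy $J=O(1/N)$. We call a sequence $m=m_N\in\{1,\dots,N\}$ a *cut* if
$$\text{(i) }\liminf Na_m>0,\qquad\text{(ii) }\bar\theta:=\max_{k\ge m}\theta_k\to0,\qquad\text{(iii) }Na_m\delta_m\to0 .$$

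**Lemma 5.** *(a) Conditions (i) and (ii) imply $\tau_m\to0$ and $\sum_{j\ge m}\theta_j\|v_j-1\|\to0$. If also $Na_m$ is bounded, then $m$ is a cut.*

*(b) There is always a cut with $a_m\to0$.*

*Proof.* (a) We have
$$\sum_{j\ge m}\theta_j\tau_j^{1/4}\le J^{1/4}\sum_{j\ge m}q_ja_{j+1}^{-5/4}\le J^{1/4}\int_{a_m}^1a^{-5/4}\,da\le4(J/a_m)^{1/4}=O(1).$$
Since $\theta_j\le\bar\theta^{1/2}\tau_j^{1/4}$, it follows that $\tau_m=O(\bar\theta^{1/2})$. Lemma 4 now gives $\delta_m\to0$ and $\|v_j-1\|\le C\tau_m^{1/4}\tau_j^{1/4}$ for $j\ge m$. The claims follow.

(b) Let $W=\{k:N^{-2/3}\le a_k\le N^{-1/3}\}$. We have $a_1\le J=O(1/N)$, and $\theta_k^2=O(N^{-1/3})$ whenever $a_{k+1}\ge N^{-2/3}$. So $\log a_k$ crosses this window in steps of size $(1+o(1))\theta_k=o(1)$. Hence $\sum_{k\in W}\theta_k\sim\frac13\log N$.

By Lemma 4, $\sum_{k\in W}\theta_ka_k\delta_k\le CJ$. Some $m\in W$ therefore has $a_m\delta_m=O(1/(N\log N))$, and this $m$ is a cut. ∎

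For a finite list $w$ of non-negative numbers, define
$$Q(w)=\Big(\sum_kw_k^2\Big)\psi\quad\text{in class (M)},\qquad Q(w)=\sum_{k\le j}w_kw_j\,\Pi P^{j-k}f\quad\text{in class (A)}.$$

**Lemma 6.** *For every cut,*
$$b=a_m\,b^{(m-1)}+4Q(u_m,\dots,u_N)+o(1/N).$$

*Proof.* In (4), replacing $Py_m$ by $a_m$ costs $O(a_m\delta_m)=o(1/N)$. Let $x^+$ run through the standard basis, and apply $\Pi$ to the resulting formula for $p/\sigma$. This gives
$$b=a_mb^{(m-1)}+\sum_{k\ge m}q_k\Pi v_k+o(1/N).$$
By (5), $v_k=1+\sum_{j\ge k}\theta_jP^{j-k}(fv_j)$. The sum above is therefore
$$\sum_{j\ge m}\theta_jT_j(fv_j),\qquad T_j=\sum_{k=m}^jq_k\Pi P^{j-k}.$$

*Class (A).* By (7), $\sum_j\theta_j\|T_j\|\le CJ$. Also $\max_{j\ge m}\|v_j-1\|\to0$. We may thus replace each $v_j$ by $1$ at a cost of $o(1/N)$, which leaves $\sum_{m\le k\le j}q_k\theta_j\Pi P^{j-k}f$. By (3),
$$q_k\theta_j=\sqrt{a_{k+1}/a_{j+1}}\,(\sqrt{a_{k+1}}\theta_k)(\sqrt{a_{j+1}}\theta_j)=4u_ku_j\big(1+O((j-k+1)\bar\theta)\big).$$
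The total error is $O(\bar\theta J)=o(1/N)$.

*Class (M).* Here $q_{k+1}\le\epsilon_ka_{k+1}=(1+\epsilon_k)q_k$. For large $N$ the upward variation of $q_m,\dots,q_N$ is thus at most $\sum_{k\ge m}\epsilon_kq_k\le2J$. Also $q_m\le2a_m\delta_m$, so the total variation is $O(1/N)$.

The partial sums of $\sum_l\Pi P^l$ are bounded, so summation by parts gives $\|T_j\|=O(1/N)$ uniformly in $j$. By Lemma 5(a) we may again replace $v_j$ by $1$. By (6), what remains is
$$\sum_{k\ge m}q_k\Pi\phi_k=\sum_{k\ge m}q_k\theta_k\,\psi-\sum_{j\ge m}(\theta_j-\theta_{j+1})T_jP\psi .$$
The last sum is $O(\bar\theta/N)$, and $q_k\theta_k=4u_k^2(1+O(\bar\theta))$. ∎

## V. Optimal Peer Pressure

The vector $u$ has sum $1$, so its sum of squares is least when it is constant. The next lemma translates this condition back into pressure.

**Lemma 7.** *Suppose $J=O(1/N)$ and $\sqrt{a_{\lceil tN\rceil}}\to t$ for every $t\in(0,1)$. Then for every such $t$,*
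$$\sum_{tN\le k\le N}\frac1{\rho^{(k)}}\to\frac2\kappa\log\frac1t. \tag{8}$$
*If the schedules are non-decreasing, then also*
$$\frac{\rho^{(\lceil tN\rceil)}}{tN}\to\frac\kappa2. \tag{9}$$

*Proof.* For $k\ge tN$ we have $\theta_k^2\le J/a_{k+1}\to0$ uniformly. So $\sum_{k\ge tN}\epsilon_k\sim\log(1/a_{\lceil tN\rceil})$, which gives (8).

Under monotonicity, $\epsilon_{\lceil tN\rceil}$ lies between the averages of $\epsilon_k$ over the $\lfloor\eta N\rfloor$ rounds on either side of it. Evaluate these averages by (8) and let $\eta\to0$. ∎

### A. No deadline

**Theorem 8.** *Fix an infinite non-decreasing schedule on a connected graph. Every finite limit point of $Nb^{(N)}$ equals $c\psi$ for some $c\ge4$. Moreover,*
$$Nb^{(N)}\to4\psi\quad\Longleftrightarrow\quad\frac{\rho^{(k)}}k\to\frac{\operatorname{tr}\mathbf S}{2\operatorname{tr}\mathbf D}.$$
*Hence, for every norm $\mathcal N$, we have $\liminf N\mathcal N(b^{(N)})\ge4\mathcal N(\psi)$, and $N\mathcal N(b^{(N)})\to4\mathcal N(\psi)$ exactly for these schedules.*

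*Proof.* Put $g_k=\prod_{j=1}^k(1+\epsilon_j)$ and $\Sigma_N=\sum_{k=0}^Ng_k\theta_k^2\ge1$. After $N$ rounds, $a_{k+1}=g_k/g_N$ and $J=\Sigma_N/g_N$.

Consider any subsequence on which $J=O(1/N)$. We claim that along it
$$b^{(N)}=4\sum_{k=0}^Nu_k^2\,\psi+o(1/N)=J\psi+o(1/N). \tag{10}$$
Since $J=\sum_k q_k\theta_k\ge\inf_k\theta_k$, the $\theta_k$ decrease to $0$. Also $g_N\ge1/J\to\infty$, so $a_l\to0$ for each fixed $l$. Cauchy–Schwarz and (3) then give
$$\Sigma_N-\Sigma_{l-1}\ge g_N\sum_{k\ge l}u_k^2\ge(1-o(1))\frac{g_N}N\ge\frac{1-o(1)}{NJ}.$$
The right side has a positive lower limit that does not depend on $l$, so $\Sigma_N\to\infty$. Consequently $a_l=g_{l-1}J/\Sigma_N=o(1/N)$ for each fixed $l$.

Fix $\eta>0$, and let $m$ be the least index with $a_m\ge\eta/N$. Then $m\to\infty$, so $\theta_{m-1}\to0$ and $Na_m\to\eta$. By Lemma 5(a), $m$ is a cut. The vector $b^{(m-1)}$ is bounded, and the indices $k<m$ contribute at most $a_m$ to each of $\sum_k u_k^2$ and $J$. Lemma 6 and (3) now give (10) with an additional error $O(\eta/N)$. As $\eta$ is arbitrary, the claim holds.

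By Theorem 3, (10) applies whenever $Nb^{(N)}$ is bounded. The identity
$$\sum_{k=0}^Nu_k^2=\frac1{N+1}+\sum_{k=0}^N\Big(u_k-\frac1{N+1}\Big)^2$$
then proves the statement about limit points.

If $Nb^{(N)}\to4\psi$, the last sum is $o(1/N)$. Cauchy–Schwarz gives $\sqrt{a_{\lceil tN\rceil}}\to t$ for all $t\in(0,1)$, and (9) with $t=1/2$ gives $\rho^{(k)}/k\to\kappa/2$.

Conversely, suppose $k\epsilon_k\to2$. Then $g_N/N\to\infty$, and
$$\frac{g_N}N-\frac{g_{N-1}}{N-1}=\frac{g_N(N\theta_N-1)}{N(N-1)}\sim\frac{g_N}{N^2},\qquad\Sigma_N-\Sigma_{N-1}\sim\frac{4g_N}{N^2}.$$
By the Stolz–Cesàro theorem, $NJ\to4$. Now (10) gives $Nb^{(N)}\to4\psi$. ∎

This means that there is no trade-off between agents. If a non-decreasing schedule has bias $O(1/N)$, then to leading order it distorts every agent's influence in the same direction as the linear schedule does, and by at least as much. Under the linear schedule,
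$$p_i=\sigma_i\Big(1+\frac{4\psi_i}N+o(1/N)\Big).$$
By (2), the agents who gain are those from whom a $\sigma$-random target takes longer than average to reach.

### B. A known deadline

Now let the schedule depend on $N$. Fix a class of admissible schedules. Fix also a *loss* $\mathcal N$, meaning a seminorm for which $|\pi(v)|$ is at most a constant times $\mathcal N(v)$. Every norm is a loss, and so is $|\pi(\cdot)|$. Define
$$\beta_N=\inf\{\mathcal N(b):\text{admissible schedules of length }N\},\qquad\Gamma=\limsup N\beta_N .$$
Theorems 3 and 8 give $0<\Gamma\le4\mathcal N(\psi)$.

The first term in Lemma 6 can now cancel part of the second, and in class (A) oscillations can change the direction of $Q$. We do not compute either effect. Instead we show that a schedule with the wrong shape can be rebuilt into a longer one that has the same two effects and a smaller constant.

**Lemma 9.** *Suppose a sequence of admissible schedules has $J=O(1/N)$ and $\sqrt{a_{\lceil tN\rceil}}\to\gamma$ for some $t\in(0,1)$. Then*
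$$\liminf N\mathcal N(b)\ge I\,\Gamma,\qquad I=\frac{\gamma^2}t+\frac{(1-\gamma)^2}{1-t}=1+\frac{(\gamma-t)^2}{t(1-t)} .$$

*Proof.* Take a cut with $a_m\to0$. Let $\hat u_k=u_k$ for $m\le k\le N$, and $\hat u_k=0$ for $1\le k<m$. The sums of $\hat u_k$ over $k<tN$ and over $k\ge tN$ tend to $\gamma$ and $1-\gamma$. We will find $E=E_N>0$ with
$$\liminf NE\ge I,\qquad \Gamma E\le\mathcal N(b)+o(1/N), \tag{11}$$
which proves the lemma.

*Rebuilding a schedule.* Hold a large $N$ and a number $\alpha>0$ fixed, and let $K\to\infty$. Suppose that $u'_m,\dots,u'_K\ge0$ have sum $1-\sqrt{\alpha/K}$ and maximum $O(1/K)$. Keep the first $m-1$ pressures, and define the others by
$$\sqrt{a'_k}=\sqrt{\alpha/K}+\sum_{m\le j<k}u'_j,\qquad\theta'_k=1-a'_k/a'_{k+1}.$$
By (3), $J'\le\alpha/K+4\max_k u'_k=O(1/K)$ and $\max_{k\ge m}\theta'_k=O(K^{-1/2})$. If the new schedules are admissible, the constant index $m$ is a cut for them by Lemma 5(a). Lemma 6 then gives
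$$Kb'=\alpha b^{(m-1)}+4KQ(u')+o(1)\qquad(K\to\infty). \tag{12}$$
By definition, $\Gamma\le\limsup_KK\mathcal N(b')$.

*Class (M).* Let $E=\sum_k\hat u_k^2$. Cauchy–Schwarz on the two ranges of $k$ gives $\liminf NE\ge I$.

Take $\alpha=a_m/E$ and $u'$ constant. Then $\theta'_k$ decreases for $k\ge m$. Also $\theta'_m\to0$, while $\theta_{m-1}>0$ because $a_m<1$. So the new schedule is non-decreasing for large $K$.

Since $KQ(u')\to\psi$, (12) gives $\Gamma E\le\mathcal N(a_mb^{(m-1)}+4E\psi)$. By Lemma 6, the right side is $\mathcal N(b)+o(1/N)$.

*Class (A).* Let $X(l)=\sum_{k\le l<j}\lambda^{j-k}\hat u_k\hat u_j$. Then $\sum_lX(l)\le C\sum_k\hat u_k^2=O(1/N)$. So some $l\in[tN,tN+\sqrt N]$ has $X(l)=o(1/N)$.

Split $\hat u$ after position $l$, and append $\lceil\sqrt N\rceil$ zeros to each part. Call the resulting blocks $w_1,w_2$, their lengths $L_1,L_2$, and their sums $U_1,U_2$. Then
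$$Q(\hat u)=Q(w_1)+Q(w_2)+o(1/N). \tag{13}$$
By Cauchy–Schwarz, the entries between $tN$ and $l$ sum to $O(N^{-1/4})$. Hence $E=U_1^2/L_1+U_2^2/L_2$ satisfies $NE\to I$.

Take $\alpha=a_m/E$. For each $i$ with $U_i>0$, take
$$n_i=\Big\lfloor\frac{(K-m)U_i^2}{EL_i^2}\Big\rfloor$$
copies of the block $(\mu L_i/U_i)\,w_i$. Concatenate all the copies and fill the remaining positions with zeros to form $u'$. The copies have total length $\sum_i n_iL_i\le K-m$, and this length is $K-O(1)$. Their total sum is $\mu\sum_i n_iL_i$, so the required normalization gives $\mu\sim1/K$.

As $K\to\infty$, pairs of entries within a single copy contribute $(Q(w_1)+Q(w_2))/E+o(1)$ to $KQ(u')$. Non-zero entries in different copies are at least $\sqrt N$ apart. Their contribution has norm at most $C\lambda^{\sqrt N}K\sum_k (u'_k)^2$, and $K\sum_k(u'_k)^2\to\sum_k\hat u_k^2/E$. So (12) gives
$$\Gamma E\le\mathcal N\big(a_mb^{(m-1)}+4Q(w_1)+4Q(w_2)\big)+O\Big(\lambda^{\sqrt N}\sum_k\hat u_k^2\Big).$$
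Now (13) and Lemma 6 give (11). ∎

**Theorem 10.** *In either class and for every loss, $N\beta_N$ converges to $\Gamma\in(0,4\mathcal N(\psi)]$. Every sequence of admissible schedules with $\mathcal N(b)\sim\beta_N$ satisfies (8) for all $t\in(0,1)$. In class (M) it also satisfies (9).*

*Proof.* Choose schedules along a subsequence so that $N\mathcal N(b)\to\liminf N\beta_N$. By Theorem 3 they have $J=O(1/N)$. Pass to a further subsequence on which $a_{\lceil N/2\rceil}$ converges. Since $I\ge1$, Lemma 9 gives $\liminf N\beta_N\ge\Gamma$.

Now suppose $N\mathcal N(b)\to\Gamma$. Again $J=O(1/N)$. Since $\Gamma>0$, Lemma 9 forces every limit point of $\sqrt{a_{\lceil tN\rceil}}$ to equal $t$. Apply Lemma 7. ∎

The right side of (8) is the value produced by $\rho^{(k)}=\kappa k/2$. On a non-bipartite graph, then, an optimal moderator raises the pressure linearly on average, even when free to lower it.

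On such graphs Theorem 10 also applies to the worst individual error, $\max_{x^+}\|x^{(N)}-x^*\|$. This error is at least $\max_{x^+}|\bar x-x^*|=\frac12\sigma(|b|)$, which is a norm of $b$. Appending $\lceil\log^2N\rceil$ DeGroot steps makes the two errors agree up to $o(1/N)$. They therefore have the same constant $\Gamma$, and a schedule that is asymptotically optimal for the first is so for the second.

For the hub advantage we can identify $\Gamma$.

**Corollary 11.** *For $\mathcal N=|\pi(\cdot)|$, in either class, $\Gamma=4\pi(\psi)$. It is attained by $\rho^{(k)}=\kappa k/2$.*

*Proof.* Theorem 8 gives the upper bound, and with Theorem 3 it gives $\pi(\psi)>0$. For the lower bound, take asymptotically optimal schedules and define $\hat u$ as in Lemma 9. Since $\pi(b^{(m-1)})\ge0$, Lemma 6 reduces the claim to
$$\pi(Q(\hat u))\ge(\pi(\psi)-o(1))/N .$$
In class (M) this is Cauchy–Schwarz.

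In class (A), put $\omega_l=\pi(fP^lf)$. Then $|\omega_l|\le C\lambda^l$ and $\sum_{l\ge0}\omega_l=\pi(f\psi)=\pi(\psi)$. Since $\pi(\Pi v)=\pi(fv)$, we have $\pi(Q(\hat u))=\hat u^TR\hat u$, where $R_{kk}=\omega_0$ and $R_{kj}=\omega_{|k-j|}/2$ for $k\ne j$.

The matrix $(\omega_{|k-j|})$ is the covariance matrix of $f$ along the stationary walk, so $R$ is positive semidefinite. Row $k$ of $R$ has sum $\pi(\psi)+O(\lambda^k+\lambda^{N-k})$. Also $\sum_k\hat u_k\to1$ and $\max_k\hat u_k\to0$. With $e=(1/N,\dots,1/N)$, we conclude that
$$\hat u^TR\hat u\ge2\hat u^TRe-e^TRe=(\pi(\psi)+o(1))/N .$$
∎

## VI. Cost of Anarchy

Following [5], a consensus at $c$ has total cost $U_T(c)=\sum_is_i(c-x_i^+)^2$, which is least at $x^*$. The cost of anarchy is $1$ whenever the opinions converge to $x^*$. Without the condition added in [6], they can agree on another value. Theorem 2 determines how costly that can be.

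**Theorem 12.** *For every schedule and every non-constant $x^+$,*
$$\frac{U_T(\bar x)}{U_T(x^*)}\le\sum_i\frac{\pi_i^2}{\sigma_i}.$$
*The same bound holds for the limiting consensus of any infinite schedule that has one. On a non-bipartite graph, the bound is the supremum of that limiting ratio over beliefs and increasing unbounded schedules.*

*Proof.* The ratio equals $1+(\bar x-x^*)^2/\operatorname{Var}_\sigma(x^+)$. By Cauchy–Schwarz it is at most $1+\sigma(b^2)=\sigma((p/\sigma)^2)$. Theorem 2 bounds this by $\sigma(h^2)=\sum_i\pi_i^2/\sigma_i$. A limiting consensus is the limit of $\bar x$, so it obeys the same bound.

For sharpness, take $\rho^{(k)}=B2^k$ and $x^+=h/\|h\|$. By (1), $\|x^{(k)}-Px^{(k-1)}\|\le C2^{-k}/B$. These errors are summable, and $P^kv\to\pi(v)$ for every $v$. So the opinions converge to a consensus within $C/B$ of $\pi(x^+)$. Since $\pi(h)-\sigma(h)=\operatorname{Var}_\sigma(h)$, the ratio tends to $1+\operatorname{Var}_\sigma(h)=\sigma(h^2)$ as $B\to\infty$. ∎

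With equal stubbornness the bound is $\langle d^2\rangle/\langle d\rangle^2$. This is unbounded over graphs, in contrast with the bound $9/8$ for the equilibrium at constant pressure [3].

## VII. Examples

Consider a star with $n\ge3$ agents, unit weights and unit stubbornness. The optimal slope is $n/(4(n-1))$. The vector $f$ equals $1-2/n$ at the center and $-(1-2/n)$ at the leaves, so $Pf=-f$ and $\psi=\Pi f/2$. Under the optimal schedule of Theorem 8, the center has influence
$$\frac1n\Big(1+\frac{4(n-1)(n-2)}{n^2N}+o(1/N)\Big).$$
Under DeGroot averaging its influence is $1/2$.

A known deadline can lower the constant in Theorem 10, although it cannot change the slope. In (12), take $m=1$ and $u'$ constant. This gives non-decreasing schedules with $Kb'\to4\psi+\alpha(h-1)$, for any $\alpha>0$. If $\psi$ and $h-1$ are linearly independent, this limit is shorter than $4\psi$ in some norm.

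They are independent on the path with five agents, unit weights and equal stubbornness. At the middle agent $h-Ph=0$, while $\psi-P\psi=f=1/5$. So the inequality $\Gamma\le4\mathcal N(\psi)$ can be strict.

## VIII. Conclusion

We have studied how a peer pressure schedule divides influence when stubbornness is positive and not proportional to degree. The division is never exactly fair after finitely many rounds, and never more unequal than DeGroot averaging. Among non-decreasing schedules, asymptotic optimality forces linear growth with slope $\operatorname{tr}\mathbf S/(2\operatorname{tr}\mathbf D)$. The finer structure of the graph determines the remaining bias but not this slope. The pressure fitted to survey data in [5] is also linear, although our results say nothing about why a real group would behave this way.

Several questions remain. For a known deadline and a general norm, we have shown that $\Gamma$ exists but have not computed it. Theorem 10 does not cover non-monotone schedules on bipartite graphs, where oscillating pressure can resonate with the eigenvalue $-1$ of $P$. Our optimality results fix the graph and let $N$ grow, so it would be useful to know how large $N$ must be. It would also be interesting to allow agents with zero stubbornness, and networks that change during the discussion.
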